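# Shor's Relaxation and the Limits of Order-Concavity in Max-Strategy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-strategy iteration accepts finite maxima of monotone and order-concave operators. For quadratic templates it is used with one such operator, Shor's semidefinite relaxation. In this article we ask whether the method admits a more precise one. For affine assignments and convex templates it does not: every sound, monotone and order-concave transformer is at least Shor's bound at each abstract value that describes a set with non-empty interior. We then allow entire equation systems, with maxima, auxiliary unknowns and recursion. Suppose that the objective and the $m\ge n^2$ templates are positive semidefinite forms in $n\ge3$ variables. The best approximation factor attainable with $k$ max-strategies is then $\Theta(\min\{\ln m,\ 1+n/\ln(2+k/n)\})$ in the worst case. On suitable zones with $n^2$ templates, $2^{o(n/\ln n)}$ strategies do not even improve the leading constant of Shor's factor.

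## 1 Introduction

### 1.1 Motivation

A template analysis fixes functions $p_1,\dots,p_m$ of the program variables and computes upper bounds $v_1,\dots,v_m$ on them. The best bound on a quantity $q$ that follows from these is

$$f(v)=\sup\{q(x)\mid p_1(x)\le v_1,\dots,p_m(x)\le v_m\}.$$

For quadratic templates, $f$ is hard to evaluate. Adjé, Gaubert and Goubault [1] therefore replace it by Shor's relaxation $S\ge f$ [16]. Gawlitza and Seidl [7] compute the least solution of the resulting equations by max-strategy iteration.

Their algorithm needs little from $S$. It is correct for finite maxima of *morcave* operators, that is, monotone operators that are concave along segments between comparable points. This class is large. It contains the function $v_1+v_2-v_1v_2$ on the unit square, which is not concave. It also allows any upward closed set, convex or not, as the domain of an operator.

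Tighter relaxations than Shor's are well known [10], and the use of other relaxations is proposed as future work in [7]. Before designing one, we should know whether there is room for it. Which morcave operators lie between $f$ and $S$? If maxima are allowed, how many max-strategies does it take to do better than $S$?

### 1.2 Main Contribution

We first consider a single morcave operator. For affine assignments and convex templates, $S$ is the least sound morcave transformer at every $v$ that describes a set with non-empty interior (Theorem 1). The same holds at positive $v$ for linear assignments and quadratic forms of any signature. A relaxation that improves on $S$ at even one such point is therefore not morcave.

Guards behave differently. With positive semidefinite forms as templates and a guard $x^\top Ax\le c$ with fixed $c\ge0$, a morcave operator can beat every concave one. The gain is at most a factor $e/(e-1)$ (Example 2 and Theorem 2).

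We then let the transformer be the least solution of an arbitrary system of equations whose right-hand sides are maxima of morcave operators. Let $k$ be its number of max-strategies. For the remaining results, $p_1,\dots,p_m$ and $q$ are positive semidefinite forms, and the *loss* of a transformer is its largest ratio to $f$.

We show that every such system can be replaced, without increasing its loss, by Shor's relaxation with a distinction into $k$ cases (Theorem 4). This normal form lets us determine the optimal worst-case loss for $n\ge3$ variables and $m\ge n^2$ templates (Theorem 5):

$$\Theta\Big(\min\Big\{\ln m,\ 1+\frac{n}{\ln(2+k/n)}\Big\}\Big).$$

We also find leading constants. Let $\ln m$ grow faster than $\ln n$ and more slowly than $n$. Then the optimal loss is $(2+o(1))\ln m$ as long as $\ln k=o(n/\ln m)$, and Shor's relaxation attains it with $k=1$. The loss has consequences for programs: it can turn a contracting loop into one that the analysis cannot bound (Corollary 2).

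The lower bounds need no complexity assumption, and the operators need not be computable. They bound the number of strategies, which is the quantity in the termination theorem of [7]. They do not bound running time.

### 1.3 Related Work

A Lagrangian relaxation is essentially the *concave* envelope of the value function; see Lemaréchal and Renaud [11]. Theorem 1 extends this minimality to order-concave competitors. Example 2 shows that such an extension can fail. The mechanism behind Lemmas 1 and 2 is the automatic convexity of homogeneous, directionally convex functions studied by Kirchheim and Kristensen [9]. We prove the version we need directly. The constant $1-1/e$ comes from the correlation gap argument [2,5].

Nemirovski, Roos and Terlaky [14] proved that Shor's relaxation loses $O(\ln m)$ on centered ellipsoids, and that this order is attained. This is the closest earlier result to Theorem 5. It concerns one relaxation, whereas our lower bound covers all systems to which max-strategy iteration applies. Our second upper bound uses sphere coverings, as in the approximation of radii by Brieden et al. [4]. The term $\ln(k/n)$ arises as in Gluskin's volume estimates [8].

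Dong and Luo [6] construct disjunctive approximations of quadratic programs, and Lubin, Vielma and Zadik [12] give obstructions to representations by convex pieces. The pieces produced by max-strategies need not be convex, even for piecewise affine equations (Example 3). Monniaux and Seidl [13] recently revisited how strategies are evaluated over integers, floating-point numbers and rationals. To our knowledge, the precision attainable within the class of operators of [7] has not been studied.

### 1.4 Structure

Section 2 fixes notation. Section 3 treats single morcave operators. Section 4 reduces equation systems to case distinctions, and Section 5 determines their optimal loss. Section 6 concludes.

## 2 Preliminaries

*Vectors and Matrices.* Let $\overline{\mathbb R}=\mathbb R\cup\{\pm\infty\}$. Vectors are ordered componentwise, with maximum $\vee$ and minimum $\wedge$. We write $u\ll v$ if $u_i<v_i$ for all $i$. The Euclidean norm is $|x|$, and $A\bullet X=\operatorname{Tr}(AX)$ for symmetric matrices.

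*Morcave Functions.* We call $g:\mathbb R^m\to\overline{\mathbb R}$ *morcave* if it is monotone and

$$g(\lambda u+(1-\lambda)v)\ge\lambda g(u)+(1-\lambda)g(v)$$

for all $\lambda\in(0,1)$ and all $u\le v$ with $g(u)>-\infty$. A function on $\overline{\mathbb R}^m$ is morcave if it is monotone and, whenever zero or more arguments are fixed to $\pm\infty$, it is morcave in the remaining real arguments.

This class contains the one in [7]. The definition there also forbids taking both a real value and $+\infty$ on real arguments. We drop that condition, because Shor's relaxation violates it in degenerate cases such as $p_1=x_1^2$, $q=x_1x_2$.

*Transformers.* Let $p=(p_1,\dots,p_m)$ with $p_i(x)=x^\top A_ix+2b_i^\top x$, and let $q(x)=x^\top Qx+2b^\top x+q(0)$, where $x\in\mathbb R^n$. Put

$$\gamma(v)=\{x\mid p(x)\le v\},\qquad f(v)=\sup\{q(x)\mid x\in\gamma(v)\}.$$

Each component of the abstract semantics of an affine assignment has this form, with $q$ a template composed with the assignment. A monotone $g$ is *sound* if $g\ge f$, or equivalently if $g(p(x))\ge q(x)$ for all $x$.

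*Shor's Relaxation.* The relaxed abstract semantics of [7] can be written as

$$S(v)=\sup\{q(x)+Q\bullet Y\mid Y\succeq0,\ p_i(x)+A_i\bullet Y\le v_i\text{ for all }i\}.$$

One may read $x$ as a mean and $Y$ as a covariance. Objective and constraints are affine in $(x,\,xx^\top+Y)$, which ranges over a convex set. Hence $S$ is sound, monotone and concave. If $p$ and $q$ are quadratic forms, we write $p(X)=(A_i\bullet X)_i$, and then $S(v)=\sup\{Q\bullet X\mid X\succeq0,\ p(X)\le v\}$.

*Ellipsoidal Instances.* The pair $(p,q)$ is an *ellipsoidal instance* if all $p_i$ and $q\neq0$ are positive semidefinite forms and $q$ is at most a multiple of $\sum_ip_i$. Then $f$ is positively homogeneous, and $0<f(v)<\infty$ for real $v\gg0$. The *loss* of a sound $g$ is the supremum of $g(v)/f(v)$ over these $v$.

## 3 Morcave Relaxations

### 3.1 Growth at Infinity

The growth rate of a morcave function is concave in the ordinary sense. This fact underlies most of the article.

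**Lemma 1.** *Let $g:\mathbb R^m\to\overline{\mathbb R}$ be morcave, with $g(u)>-\infty$ and $g(v)<\infty$ for some $u\ll v$. For every $w\ge0$ the limit*

$$h(w)=\lim_{T\to\infty}g(u+Tw)/T$$

*exists in $[0,\infty)$. The function $h$ is monotone, positively homogeneous and superadditive. Moreover, $g(u'+w)\ge g(u')+h(w)$ for all $u'\ge u$.*

*Proof.* If $g(u+w)=\infty$, then $g(u+\varepsilon w)=\infty$ for all $\varepsilon\in(0,1)$. This is impossible, since $u+\varepsilon w\le v$ for small $\varepsilon$. So for $u'\ge u$ the function $T\mapsto g(u'+Tw)$ is real, non-decreasing and concave on $[0,\infty)$. Hence $h$ exists, and it is monotone and homogeneous.

That function dominates $g(u+Tw)$, so its limiting slope is at least $h(w)$. By concavity, so are all its difference quotients. This proves the last claim. In particular,

$$g(u+Tw'+Tw)\ge g(u+Tw')+Th(w)$$

for $w'\ge0$. Dividing by $T$ and taking the limit gives superadditivity. ∎

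### 3.2 Affine Assignments

The next lemma holds for arbitrary quadratic templates. It says that a morcave operator cannot discard a solution of Shor's program whose mean lies in the interior of $\gamma(v)$.

**Lemma 2.** *Let $g$ be sound and morcave. Let $x$ be an interior point of $\gamma(v)$, and let $Y\succeq0$ satisfy $p_i(x)+A_i\bullet Y\le v_i$ for all $i$. Then $g(v)\ge q(x)+Q\bullet Y$.*

*Proof.* Replacing infinite entries of $v$ by large real numbers preserves the hypotheses and does not increase $g(v)$. So let $v$ be real.

If $p_i(x)=v_i$, then $x$ is a local, hence global, maximum of the quadratic $p_i$. We may then fix the $i$-th argument of $g$ to $v_i$ and delete $p_i$, which preserves soundness. Thus we may assume that $u:=p(x)\ll v$. We may also assume $g(v)<\infty$. Since $g(u)\ge q(x)$, Lemma 1 provides $h$.

Put $w=v-u$ and write $Y=\sum_{l=1}^Ly_ly_l^\top$. Fix $\delta>0$ and set

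$$z_l=(y_l^\top A_iy_l)_i+\delta w .$$

Since $w\gg0$, we have $p(x+\sqrt T\,y_l)\le u+Tz_l$ for large $T$. Soundness gives

$$g(u+Tz_l)\ge T\,y_l^\top Qy_l-O(\sqrt T).$$

The vector $z_l$ may have negative entries. Choose $s>0$ with $-sw\le z_l\le sw$ for all $l$. Then $u+Tz_l\le u+Tsw$, so

$$2g\big(u+\tfrac T2(z_l+sw)\big)\ge g(u+Tz_l)+g(u+Tsw).$$

Dividing by $T$ and taking the limit, we get $h(z_l+sw)\ge y_l^\top Qy_l+s\,h(w)$.

By the constraint on $Y$, we have $\sum_l(z_l+sw)\le(1+L\delta+Ls)w$. The properties of $h$ therefore give

$$(1+L\delta+Ls)\,h(w)\ge Q\bullet Y+Ls\,h(w).$$

Cancel $Ls\,h(w)$ and let $\delta\to0$. Then $h(w)\ge Q\bullet Y$, and so $g(v)\ge g(u)+h(w)\ge q(x)+Q\bullet Y$. ∎

**Theorem 1.** *Let $g$ be sound and morcave. Then $g(v)\ge S(v)$ in each of the following cases:*

1. *all templates are convex and $\gamma(v)$ has non-empty interior;*
2. *all templates and $q$ are quadratic forms, of any signature, and $v\gg0$.*

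*Proof.* Let $(x,Y)$ be feasible for $S(v)$. In case 1 we have $A_i\bullet Y\ge0$, so $x\in\gamma(v)$. Take an interior point $x_0$ of the convex set $\gamma(v)$. For $\lambda\in(0,1)$ put

$$x_\lambda=(1-\lambda)x+\lambda x_0,\qquad Y_\lambda=(1-\lambda)Y+\lambda(1-\lambda)(x-x_0)(x-x_0)^\top .$$

The constraint values and the objective value of this pair are the convex combinations of those of $(x,Y)$ and $(x_0,0)$. Moreover, $x_\lambda$ is an interior point of $\gamma(v)$. Apply Lemma 2 and let $\lambda\to0$.

In case 2, apply Lemma 2 to $(0,\,Y+xx^\top)$. ∎

Let $V^\sharp$ and $V^{\mathcal R}$ be the abstract and the relaxed abstract semantics of a program, as in [7].

**Corollary 1.** *Consider a program without guards and a zone of convex quadratic templates. Suppose that $V^\sharp$ describes a set with non-empty interior at every control point. Then every analysis with sound morcave transformers returns bounds $V\ge V^{\mathcal R}$.*

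*Proof.* Soundness gives $V\ge V^\sharp$, so case 1 of Theorem 1 applies at every control point. Hence $V$ satisfies the constraint system whose least solution is $V^{\mathcal R}$. ∎

**Example 1.** The assumption on the interior cannot be omitted. Let $p=(x,-x,x^2)$ and $q=x^2$. Put $g(v)=-\infty$ if $\gamma(v)$ is empty. Otherwise put $g(v)=0$ if $v_1=v_2=0$, and $g(v)=v_3$ in all remaining cases. Then $g$ is sound and morcave, but $g(0,0,1)=0<1=S(0,0,1)$. ∎

### 3.3 Guards

A guard is an additional template whose bound is a constant $c$. Theorem 1, applied to the enlarged zone, covers transformers that are jointly morcave in $(v,c)$. Max-strategy iteration, however, only needs order-concavity in $v$. This does leave some room.

**Example 2.** In $\mathbb R^2$, let $p_i(x)=(a_i^\top x)^2$ for the unit vectors $a_1,a_2,a_3$ at angles $0,\pi/3,2\pi/3$. Let $q(x)=|x|^2$, and let the guard be $|x|^2\le1$. For $v\ge0$ put $t_i=\min\{v_i,1\}$ and

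$$g(v)=\tfrac{16}{39}\big(2(t_1+t_2+t_3)-t_1t_2-t_1t_3-t_2t_3\big).$$

Put $g=-\infty$ elsewhere. The polynomial is monotone on $[0,1]^3$ and concave along non-negative directions. Hence $g$ is morcave.

If $|x|^2=s\le1$, then $\sum_ip_i(x)=3s/2$ and $\sum_{i<j}p_i(x)p_j(x)=9s^2/16$. Therefore $g(p(x))=(48s-9s^2)/39\ge s$, and $g$ is sound for the guard.

At $v=(\frac12,\frac12,\frac12)$ we get $g(v)=12/13$. This $v$ is the midpoint of $p(1,0)$ and $p(0,1)$. So every sound concave operator, including Shor's, is at least $1$ there. ∎

**Theorem 2.** *Let all $p_i$ and $q$ be positive semidefinite forms, let $A$ be symmetric, and let $c\ge0$. Suppose that $g$ is morcave and $g(p(x))\ge q(x)$ whenever $x^\top Ax\le c$. Then, for all $v$,*

$$g(v)\ge(1-1/e)\,\sup\{Q\bullet X\mid X\succeq0,\ p(X)\le v,\ A\bullet X\le c\}.$$

*Proof.* Let $X$ be feasible. As in [14], factor $X=BB^\top$ with $B^\top AB$ diagonal. Let $y_1,\dots,y_L$ be the vectors $B\epsilon$ for $\epsilon\in\{\pm1\}^n$. They satisfy the guard, since $y_l^\top Ay_l=A\bullet X$. The average of the matrices $y_ly_l^\top$ is $X$.

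The function $\varphi(t)=g(\sum_lt_l\,p(y_l))$ is non-negative on $[0,1]^L$ and concave in each variable separately. Let $Z_1,\dots,Z_L$ be independent Bernoulli variables with mean $1/L$. Applying concavity to one variable at a time gives

$$g(v)\ge\varphi(1/L,\dots,1/L)\ge\mathbb E\,\varphi(Z)\ge\mathbb E\max_lZ_l\,q(y_l).$$

For $s\ge0$, let $\alpha_s$ be the fraction of indices $l$ with $q(y_l)>s$. The maximum exceeds $s$ with probability at least $1-e^{-\alpha_s}\ge(1-1/e)\alpha_s$. Finally, $\int_0^\infty\alpha_s\,ds=Q\bullet X$. ∎

## 4 Systems of ∨-Morcave Equations with Parameters

An analyzer may describe one transformer by several equations. We therefore consider systems

$$z_j=e_{j,1}(v,z)\vee\dots\vee e_{j,k_j}(v,z)\qquad(j=1,\dots,\ell),$$

where each $e_{j,a}:\overline{\mathbb R}^{m+\ell}\to\overline{\mathbb R}$ is morcave and $v$ is a parameter. Let $\mu(v)$ be the least solution. The *output* of the system is $g(v)=\mu_1(v)$. Soundness and loss refer to this output.

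A *strategy* $\sigma$ selects one operand in each equation, and $F_\sigma$ denotes the resulting vector of right-hand sides. There are $k=\prod_jk_j$ strategies. Nested maxima are covered by introducing further unknowns.

### 4.1 Removing Infinities

Since $\mu$ is monotone, there is a real $u_0\ge0$ such that each $\mu_j$ is either real, constantly $+\infty$, or constantly $-\infty$ on the real vectors $v\ge u_0$. We replace the unknowns of the last two kinds by their values and delete their equations.

For $v\ge u_0$, this does not change the remaining components of the least solution. Indeed, those components of $\mu(v)$ solve the reduced system. Conversely, extend the least solution of the reduced system by the infinite values. The resulting vector is at most $\mu(v)$, so by monotonicity it is a post-solution of the original system. It is therefore also at least $\mu(v)$.

In Section 4.2 we may thus assume that $\mu(v)$ is real for all real $v\ge u_0$.

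### 4.2 Stable Strategies

We run the strategy iteration of [7], but let the parameter increase as well. For this purpose we replace the notion of feasibility in [7] by a shorter invariant. To start the iteration we add operands $e_{j,0}=-\infty$. They are not counted in $k$.

**Definition 1 (Stability).** *A pair $(\sigma,z)$ is* stable *at $v\ge u_0$ if the following hold:*

1. *$z=F_\sigma(v,z)\le\mu(v)$, and $z_j=-\infty$ only if $\sigma_j=0$.*
2. *There is no* descent direction*. This is a non-zero real vector $d\ge0$, with $d_j=0$ whenever $\sigma_j=0$, such that $F_\sigma(v,z-\varepsilon d)\le z-\varepsilon d$ for all sufficiently small $\varepsilon>0$.*

**Lemma 3.** *Let $(\sigma,z)$ be stable at $v$. If $w\le F_\sigma(v,w)$ and $w$ has no entry $+\infty$, then $w\le z$.*

*Proof.* Replacing $w$ by $w\vee z$, we may assume $w\ge z$. Both vectors are $-\infty$ exactly where $\sigma_j=0$. Write $w=z+d$ with $d$ zero in these positions.

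For $\varepsilon>0$, the vector $z$ is the convex combination of $z-\varepsilon d$ and $w$ with weights $1/(1+\varepsilon)$ and $\varepsilon/(1+\varepsilon)$. Let $\sigma_j\ne0$. Either $F_\sigma(v,z-\varepsilon d)_j=-\infty$, or order-concavity gives

$$(1+\varepsilon)z_j\ge F_\sigma(v,z-\varepsilon d)_j+\varepsilon w_j .$$

In both cases $F_\sigma(v,z-\varepsilon d)_j\le z_j-\varepsilon d_j$. Stability forces $d=0$. ∎

**Lemma 4.** *Let $(\sigma,z)$ be stable at $v$, and let $v'\ge v$. Suppose that for each $j$ either $\sigma'_j=\sigma_j$ or $e_{j,\sigma'_j}(v',z)>z_j$. Let $z'$ be the least fixpoint of $F_{\sigma'}(v',\cdot)$ above $z$. Then $(\sigma',z')$ is stable at $v'$.*

*Proof.* We have $z\le F_{\sigma'}(v',z)$. By the Knaster–Tarski theorem, $z'$ exists and is the least post-fixpoint above $z$. In particular, $z'\le\mu(v')$. On $U=\{j\mid z'_j=z_j\}$ the two strategies agree. Condition 1 follows.

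Suppose that $d$ is a descent direction for $(\sigma',z')$, and put $y=z'-\varepsilon d$. Let $d^U$ equal $d$ on $U$ and zero elsewhere. For small $\varepsilon$, we have $y\wedge z=z-\varepsilon d^U$.

If $d^U=0$, then $y$ is a post-fixpoint above $z$ that is smaller than $z'$. This is impossible. If $d^U\neq0$, then

$$F_\sigma(v,y\wedge z)_j\le F_{\sigma'}(v',y)_j\le y_j\quad(j\in U),\qquad F_\sigma(v,y\wedge z)_j\le z_j\quad(j\notin U).$$

So $d^U$ is a descent direction for $(\sigma,z)$, a contradiction. ∎

**Theorem 3.** *Let $g$ be the output of a system with $k$ strategies. There is a real $u_0\ge0$ such that, on the real vectors $v\ge u_0$, the function $g$ is either constantly $\pm\infty$ or a maximum of at most $k$ morcave functions that never take the value $+\infty$.*

*Proof.* By Section 4.1, we may assume that $\mu$ is real on this set. For a strategy $\sigma$ without zero entries, let $D_\sigma$ be the set of real $v\ge u_0$ at which some pair $(\sigma,z)$ is stable. By Lemma 3, this $z$ is unique. Call it $H_\sigma(v)$. By Lemma 4 with $\sigma'=\sigma$, the set $D_\sigma$ is upward closed and $H_\sigma$ is monotone.

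Let $v\le v'$ lie in $D_\sigma$. The points $(v,H_\sigma(v))$ and $(v',H_\sigma(v'))$ are comparable. Hence each convex combination $(\bar v,w)$ of them satisfies $w\le F_\sigma(\bar v,w)$, and Lemma 3 gives $w\le H_\sigma(\bar v)$. So the function $G_\sigma$ that equals $(H_\sigma)_1$ on $D_\sigma$ and $-\infty$ elsewhere is morcave. By stability, $G_\sigma\le g$.

Now fix $v\ge u_0$. Start from the stable pair with $\sigma=0$ and $z=(-\infty,\dots,-\infty)$. While $z$ is not a solution, switch some equation to a strictly better operand and apply Lemma 4 with $v'=v$. The vectors $z$ strictly increase, and by Lemma 3 each is determined by its strategy. So the process ends, necessarily with $z=\mu(v)$. The final strategy has no zero entry and satisfies $G_\sigma(v)=g(v)$. ∎

**Example 3.** Consider $z_1=z_2\vee\min\{1,2z_1\}$ and $z_2=v_1\vee v_2$, for all real $v$. Let $\sigma$ select $\min\{1,2z_1\}$ and $v_1$. It belongs to a stable pair exactly when $v_1>0$ or $v_2>0$. This set is not convex. So the construction above leads to order-concave pieces even when all operands are concave. ∎

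### 4.3 A Normal Form

Let $(p,q)$ be ellipsoidal. By a *cone* we mean a non-empty set $C\subseteq\mathbb R^n$ that is closed under multiplication by real numbers. Define

$$S_C(v)=\sup\Big\{\sum_{l=1}^Lq(y_l)\ \Big|\ L\ge1,\ y_1,\dots,y_L\in C,\ \sum_{l=1}^Lp(y_l)\le v\Big\}.$$

This function is monotone and concave, and $S_{\mathbb R^n}=S$. If the cones $C_1,\dots,C_k$ cover $\mathbb R^n$, then $S_{C_1}\vee\dots\vee S_{C_k}$ is sound. We call it a *Shor relaxation with $k$ cases*.

For a sound $g$ and real $v\gg0$, put $g_\infty(v)=\liminf_{T\to\infty}g(Tv)/T$. Since $f$ is homogeneous, $g_\infty/f$ is at most the loss of $g$.

**Theorem 4.** *Let $g$ be the output of a sound system with at most $k$ strategies for an ellipsoidal instance. Then there are cones $C_1,\dots,C_k$ covering $\mathbb R^n$ such that $S_{C_j}(v)\le g_\infty(v)$ for all $j$ and all real $v\gg0$. In particular, some Shor relaxation with $k$ cases has loss at most that of $g$.*

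*Proof.* Apply Theorem 3. Soundness excludes the constant $-\infty$. For the constant $+\infty$, any covering will do.

Otherwise $g=\bigvee_jG_j$ above $u_0$, where we discard pieces that are identically $-\infty$ there. Choose $u_j\ge u_0$ with $G_j(u_j)$ real, and let $h_j$ be the function that Lemma 1 gives for $G_j$ and $u_j$. The sets

$$C_j=\{x\mid h_j(p(x))\ge q(x)\}$$

are cones. If there are fewer than $k$ of them, repeat one.

For each $x$ and $T>0$, soundness gives $g(u_0+Tp(x))\ge Tq(x)$. Some piece $G_j$ satisfies this inequality for arbitrarily large $T$. Since $u_j\ge u_0$, it follows that $x\in C_j$. So the cones cover $\mathbb R^n$.

Superadditivity and monotonicity of $h_j$ give $S_{C_j}(v)\le h_j(v)$. If $v\gg0$, choose $T_0$ with $T_0v\ge u_j$. Then $g(Tv)\ge G_j(u_j+(T-T_0)v)$ for $T\ge T_0$. Hence $h_j(v)\le g_\infty(v)$. ∎

## 5 Trading Strategies for Precision

For each ellipsoidal instance, take the infimum of the losses of all sound systems with at most $k$ strategies. Let $R(n,m,k)$ be the supremum of this quantity over the instances with at most $n$ variables and at most $m$ templates.

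### 5.1 Coverings and Gaussian Estimates

A *$\theta$-cover* of $\mathbb R^d$ is a finite set $\mathcal N$ of unit vectors with $\max_{a\in\mathcal N}(a^\top y)^2\ge\theta|y|^2$ for all $y$. We use two known constructions.

- A maximal $1$-separated subset of the unit sphere is a $\frac14$-cover, and it has at most $3^d$ elements.
- There is an absolute constant $K$ such that, for $d\ge4$ and $1/d\le\theta<1$, some $\theta$-cover has at most $Kd^2(1-\theta)^{-d/2}$ elements. This follows from the sphere covering bound of Böröczky and Wintsche [3].

We also use the Gaussian correlation inequality [15]: for a centered Gaussian measure, the measure of an intersection of closed symmetric convex sets is at least the product of their measures. The following estimate is standard.

**Lemma 5.** *Let $\xi$ be a standard Gaussian vector, and let $0\preceq W_j\preceq I$ and $\operatorname{Tr}W_j\le N$ for $j=1,\dots,k$. Then*

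$$\Pr[\xi^\top W_j\xi>\tau]\le e^{N/2-\tau/4},\qquad\mathbb E\max_j\xi^\top W_j\xi\le\big(\sqrt N+\sqrt{2\ln k}\big)^2 .$$

*Proof.* For $0<s<\frac12$, summing over the eigenvalues $\lambda$ of $W_j$ gives

$$\ln\mathbb E\,e^{s\xi^\top W_j\xi}=-\tfrac12\sum\ln(1-2s\lambda)\le\frac{sN}{1-2s}.$$

Markov's inequality with $s=\frac14$ proves the first claim. By Jensen's inequality, the expected maximum is at most $(\ln k)/s+N/(1-2s)$. Taking the infimum over $s$ proves the second. ∎

### 5.2 Upper Bounds

The logarithmic bound in the next lemma is essentially that of [14].

**Lemma 6.** *Consider an ellipsoidal instance with $n$ variables and $m$ templates.*

1. *The loss of $S$ is at most $\min\{n,\ (1+\sqrt{2\ln m})^2\}$.*
2. *If $\mathbb R^n$ has a $\theta$-cover with $k$ elements, then a sound maximum of $k$ parametrized semidefinite programs has loss at most $1/\theta$.*

*Proof.* Write $q(x)=|Bx|^2$ with a square matrix $B$. For a unit vector $a$, let $f_a(v)=\sup\{(a^\top Bx)^2\mid x\in\gamma(v)\}$. Then $f_a\le f$.

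Each $f_a$ equals its own Shor relaxation. To see this, let $c=B^\top a$, and let $X$ be feasible with $c^\top Xc>0$. The vector $x=Xc/\sqrt{c^\top Xc}$ satisfies $xx^\top\preceq X$ and $(c^\top x)^2=c^\top Xc$.

For a $\theta$-cover $\mathcal N$, the function $\theta^{-1}\bigvee_{a\in\mathcal N}f_a$ lies between $f$ and $f/\theta$. This proves claim 2. Summing the functions $f_a$ over an orthonormal basis gives $S\le nf$.

Finally, let $X$ be feasible for $S(v)$, where $v\gg0$. By homogeneity, $q(y)\le f(v)\max_ip_i(y)/v_i$ for all $y$. Substitute $y=X^{1/2}\xi$, take expectations, and apply Lemma 5 with $N=1$. This gives $Q\bullet X\le(1+\sqrt{2\ln m})^2f(v)$. ∎

### 5.3 Lower Bounds

Fix $N$, $d$ and a $\theta$-cover $\mathcal N$ of $\mathbb R^d$. The *block instance* has variables $x=(x^1,\dots,x^N)\in(\mathbb R^d)^N$ and objective $q(x)=|x|^2$. Its $N|\mathcal N|$ templates are $(a^\top x^i)^2$ for $a\in\mathcal N$ and $i=1,\dots,N$.

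Let $\mathcal W$ be the compact convex set of positive semidefinite block diagonal matrices in which each block has trace $1$. For $X\succeq0$ with diagonal blocks $X^1,\dots,X^N$, put

$$\Phi(X)=\sum_i\lambda_{\max}(X^i)=\max_{W\in\mathcal W}W\bullet X .$$

If $p(x)\le p(X)$, then $\theta|x^i|^2\le\lambda_{\max}(X^i)$ for each $i$. Hence

$$f(p(X))\le\Phi(X)/\theta. \tag{1}$$

For a sound $g$, define

$$r(g)=\sup_{X\succ0}\ \theta\,g_\infty(p(X))/\Phi(X).$$

By (1), $r(g)$ is at most the loss of $g$.

**Lemma 7.** *Let $g$ be the output of a sound system with at most $k$ strategies for the block instance, and let $n'=Nd$. Then*

$$r(g)\ge\frac{\theta n'}{\big(\sqrt N+\sqrt{2\ln k}\big)^2}\qquad\text{and}\qquad r(g)\ge\frac{e^{-5}\,\theta n'}{2N+4\ln(2+k/n')} .$$

*Proof.* Assume $r=r(g)<\infty$, and take the cones $C_j$ of Theorem 4. Let $X$ be a convex combination of matrices $xx^\top$ with unit vectors $x\in C_j$. For every $\varepsilon>0$,

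$$1\le S_{C_j}(p(X+\varepsilon I))\le g_\infty(p(X+\varepsilon I))\le r\,(\Phi(X)+N\varepsilon)/\theta .$$

So $\max_{W\in\mathcal W}W\bullet X\ge\theta/r$ for all such $X$. By the minimax theorem, a single $W_j\in\mathcal W$ satisfies $x^\top W_jx\ge\theta/r$ for all unit vectors $x\in C_j$. If $C_j=\{0\}$, choose $W_j$ arbitrarily. Since the cones cover the space,

$$\theta|x|^2\le r\max_jx^\top W_jx\qquad\text{for all }x. \tag{2}$$

Each $W_j$ has trace $N$ and satisfies $W_j\preceq I$. Substituting a standard Gaussian vector $\xi$ in (2) and applying Lemma 5 proves the first bound.

For the second, put $\eta=1/(2+k/n')$ and $\tau=2N+4\ln(1/\eta)$. By Lemma 5, each event $\xi^\top W_j\xi\le\tau$ has probability at least $1-\eta$. By the correlation inequality, all of them hold with probability at least

$$(1-\eta)^k\ge e^{-2\eta k}\ge e^{-2n'} .$$

The Chernoff bound $\Pr[|\xi|^2\le cn']\le(ce^{1-c})^{n'/2}$ is smaller than $e^{-2n'}$ for $c=e^{-5}$. So some $x$ has $|x|^2>e^{-5}n'$ and $x^\top W_jx\le\tau$ for all $j$. Substitute this $x$ in (2). ∎

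### 5.4 The Optimal Loss

We can now prove our main theorem.

**Theorem 5.** *For all $n\ge3$, $m\ge n^2$ and $k\ge1$, with absolute implied constants,*

$$R(n,m,k)=\Theta\Big(\min\Big\{\ln m,\ 1+\frac{n}{\ln(2+k/n)}\Big\}\Big).$$

*Moreover, let $n\to\infty$ with $m\ge n^2$ and $\ln m=o(n)$.*

1. *Suppose $\ln k=o(n/\ln m)$. There are instances with at most $n$ variables and $m$ templates on which the loss of $S$ and the optimal loss with $k$ strategies are both $(2+o(1))\ln(m/n)$. If also $\ln n=o(\ln m)$, then $R(n,m,k)=(2+o(1))\ln m$.*
2. *Suppose $\ln n+n/\ln m=o(\ln k)$ and $\ln k=o(n)$. Then $R(n,m,k)=(1+o(1))\,n/(2\ln k)$.*

*Proof.* *The upper bound.* Lemma 6 gives $R=O(\min\{n,\ln m\})$, which suffices for $k<3n$. For $k\ge3n$, put $d=\min\{n,\lfloor\log_3(k/n)\rfloor\}$. Split the coordinates into $\lceil n/d\rceil$ groups of size at most $d$, and take a $\frac14$-cover for each group. Their union is a $1/(4\lceil n/d\rceil)$-cover of $\mathbb R^n$ with at most $n3^d\le k$ elements. Lemma 6 gives $R\le4\lceil n/d\rceil$, as required.

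*The lower bound.* Put $d=\min\{n,\lfloor\log_3(m/n)\rfloor\}$, $N=\lfloor n/d\rfloor$ and $\theta=\frac14$. The block instance has at most $m$ templates, and $n/2\le Nd\le n$. The second bound of Lemma 7 gives

$$R=\Omega\big(\min\{d,\ n/\ln(2+k/n)\}\big).$$

Since $m/n\ge\sqrt m$, we have $d=\Omega(\min\{n,\ln m\})$. Together with $R\ge1$, this proves the claim.

*The leading constants.* In both cases we choose an integer $d\to\infty$ with $d\le(\ln m)^2$ and $d=o(n)$. We put $N=\lfloor n/d\rfloor$ and

$$\theta=1-\Big(\frac{m}{Knd^2}\Big)^{-2/d}=1-\exp\Big(-\frac{(2-o(1))\ln(m/n)}{d}\Big).$$

For large $n$ we have $\theta\ge1/d$. So $\mathbb R^d$ has a $\theta$-cover with at most $m/n$ elements, and the block instance has at most $m$ templates.

In case 1, choose $d$ with $\ln m=o(d)$ and $d\ln k=o(n)$. Then $\theta d=(2-o(1))\ln(m/n)$ and $\ln k=o(N)$. By the first bound of Lemma 7, every sound system with at most $k$ strategies has loss at least $(2-o(1))\ln(m/n)$. On this instance both $S$ and $f$ are sums over the blocks. Lemma 6, applied to each block, bounds the loss of $S$ by $(2+o(1))\ln(m/n)$. If $\ln n=o(\ln m)$, the lower bound also matches the bound $(1+\sqrt{2\ln m})^2$, which holds for all instances.

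In case 2, choose $d$ with $n/\ln k=o(d)$ and $d=o(\ln m)$. Then $\theta\to1$ and $N=o(\ln k)$. Lemma 7 gives $R\ge(1-o(1))\,n/(2\ln k)$. For the upper bound, $\mathbb R^n$ has a $\theta'$-cover with at most $k$ elements, where

$$\theta'=1-\big(k/(Kn^2)\big)^{-2/n}=(2-o(1))\frac{\ln k}{n}.$$

Now apply Lemma 6. ∎

It remains to see what the loss means for a program. Take variables $x,y\in\mathbb R^{Nd}$. Let the zone consist of the block templates $p(x)$ and the template $|y|^2$. Consider an analysis with sound monotone transformers in which a system with at most $k$ strategies computes the new bound on $|y|^2$ after $y:=x$.

Let $g$ be the output of this system when the old bound on $|y|^2$ is set to $0$. Then $g$ is sound for the block instance, so Lemma 7 bounds $r(g)$ from below.

**Corollary 2.** *For every $r$ with $1<r<r(g)$ there is a matrix $B$ such that the loop*

$$\textbf{while}\ (\textbf{true})\ \{\,x:=By;\ \ y:=x\,\}$$

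*has the following properties. Under the abstract semantics, one pass through the body divides the bound on $|y|^2$ by at least $r$. Yet the analysis returns $\infty$ for $|y|^2$ from the initial set $\{x=0,\ |y|^2\le\rho_0\}$, for all sufficiently large $\rho_0$.*

*Proof.* By the definition of $r(g)$ and homogeneity, some $X\succ0$ satisfies $\Phi(X)=\theta/r$ and $g_\infty(p(X))>1$. Put $B=X^{1/2}$.

If $|y|^2\le\rho$, the best bounds on $p(x)$ after $x:=By$ are $\rho\,p(X)$. By (1), the best bound on $|y|^2$ after $y:=x$ is at most $\rho/r$.

A finite bound $\rho\ge\rho_0$ returned by the analysis would satisfy $\rho\ge g(\rho\,p(X))$. For large $\rho_0$, this contradicts $g_\infty(p(X))>1$. ∎

## 6 Conclusion

For affine assignments over convex templates, and away from abstract values with empty interior, Shor's relaxation is the most precise morcave transformer. For ellipsoidal instances, auxiliary unknowns, recursion and order-concavity give no smaller loss than a case distinction with the same number of strategies. We determined the worst-case loss of such case distinctions for $m\ge n^2$. A tighter relaxation that is to be used in max-strategy iteration must get around these results, for instance by changing the templates or by describing exponentially many strategies succinctly.

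Several questions remain open. For the guards of Theorem 2, the largest gain over Shor's relaxation lies between $13/12$ and $e/(e-1)$, and we do not know its value. We have not determined the leading constant of $R$ when $\ln m\cdot\ln k$ has order $n$. Finally, a small system can have many strategies. Summing one maximum per block approximates the block instance within $1/\theta$, using only $N|\mathcal N|$ semidefinite operands. It would be interesting to know whether other instances force the *size* of the system to be exponential.
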